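\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\N{\mathcal{N}}
\def\Q{\mathcal{Q}}
\def\cL{\mathcal{L}}
\def\F{\mathcal{F}}
\def\fR{\mathfrak{R}}
\def\xs{x^\star}
\def\eps{\epsilon}
\def\dd{\mathsf{d}}
\def\wh#1{\widehat{#1}}
\def\ip#1{\langle #1\rangle}

\begin{document}
\title{Parallel Gaussian Process Optimization with Optimal Batch Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the maximization of a Gaussian process on $[0,1]^d$ from $T$ batches of $K\ge2$ noisy evaluations, each batch being charged the regret of its best point. The \textsf{GP-UCB-PE} bound for this batch regret is $\sqrt{T/K}$ times an information gain factor. We determine its exact order, jointly in $T$ and $K$, for Mat\'ern priors of any smoothness $\nu\neq2$ in any dimension. It is $K^{-\nu/d}(1+\sqrt{T/K})$ for $\nu<2$, and $K^{-2/d}(1+T^{1/\nu}K^{1/\nu-1})$ for $\nu>2$. The benefit of parallelism thus exceeds $\sqrt K$ by a power of $K$. We also determine, up to constants, the whole tradeoff between the batch regret and the regret summed over all queries. One anytime algorithm attains every point of this tradeoff, and the lower bounds hold for all policies. The case $\nu=2$ is settled up to logarithmic factors.
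\end{abstract}

\section{Introduction}
When an expensive function is evaluated on $K$ machines at once, it is often enough that one of the $K$ trials succeeds. Contal, Buffoni, Robicquet and Vayatis \cite{contal} measure this by the batch cumulative regret $R_T^K$, which adds up the regret of the best query of each of $T$ batches. They also consider the full cumulative regret $R_{TK}$, which counts every query. For a function drawn from a Gaussian process (GP), their main theorem states that \textsf{GP-UCB-PE} satisfies
\[R_T^K=\tilde O\big(\sqrt{\gamma_{TK}\,T/K}\big)\quad\text{and}\quad R_{TK}=\tilde O\big(\sqrt{\gamma_{TK}\,TK}\big)~,\]
where $\gamma_n$ is the maximum information gain \cite{srinivas}.

Other parallel strategies have been analyzed through the same quantity \cite{desautels,kathuria,kandasamy}, most recently in \cite{sugiura} and, for functions of bounded RKHS norm, in \cite{ti-par}. In the sequential Bayesian problem the information gain can be avoided. The regret after $n$ queries is $\tilde O(\sqrt n)$ with high probability for the RBF kernel and for Mat\'ern kernels with $\nu>2$ \cite{iwazaki,ti-ts}, and nearly matching bounds are known in dimension one \cite{scarlett,wang}. Even a lossless parallelization of these results would only give $R_T^K\le R_{TK}/K=\tilde O(\sqrt{T/K})$. We know of no smaller bound on $R_T^K$ for these priors, and of no lower bound.

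In this paper we show that the optimal batch regret is polynomially smaller than $\sqrt{T/K}$, and we identify it. Our algorithm, \textsf{GP-QPE} (Quantization and Pure Exploration), uses half of each batch to learn about the function. The other half is a list that covers the plausible positions of the maximizer. For smooth priors a conflict appears: the batch regret can be lowered further only by raising the full regret in the same proportion. We prove that this exchange rate is optimal.

Several ingredients have precedents. The division of the batch and the relevant region come from \cite{contal}, and elimination in phases is used in \cite{freitas,li}. Near-maximizers of Brownian motion are counted in \cite{grill}, and the rate $K^{-1/2}$ for a single Brownian batch is due to Ritter \cite{ritter}. The exponent $1-1/\nu$ is that of Polyak and Tsybakov \cite{polyak} for smooth strongly concave functions. With finitely many arms, the advantage of keeping the best of several probes is studied in \cite{bhaskara}, and the conflict between simple and cumulative regret in \cite{bubeck}. Other borrowed devices are credited where they occur.

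Section~\ref{sec:bg} fixes the setting and Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:regret} states, discusses and proves the bounds.

\section{Problem Statement and Background}\label{sec:bg}
\subsection{Sequential Batch Optimization}
Let $\X=[0,1]^d$. At iteration $t\ge1$ a policy, possibly randomized, uses the earlier observations to select $x_t^1,\dots,x_t^K\in\X$. It receives the values $f(x_t^i)$ corrupted by independent centered Gaussian noises of variance $\sigma^2>0$.

\subsection{Objective}
Let $\xs$ maximize $f$ on $\X$. Put $\Delta(x)=f(\xs)-f(x)$, and $\Delta(A)=\min_{x\in A}\Delta(x)$ for a compact set $A$. The two regrets are
\[R_T^K=\sum_{t=1}^T\min_{i\le K}\Delta(x_t^i)~,\qquad R_{TK}=\sum_{t=1}^T\sum_{i=1}^K\Delta(x_t^i)~.\]
Expectations are over $f$, the noise and the policy.

\subsection{Gaussian Processes}
We assume that $f$ is a centered stationary GP on $\R^d$, with a known kernel $k$ whose spectral density satisfies, for some $\nu>0$ and $c_\pm>0$,
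\begin{equation}\label{eq:S}
c_-(1+|\omega|)^{-2\nu-d}\le S(\omega)\le c_+(1+|\omega|)^{-2\nu-d}~.
\end{equation}
Every Mat\'ern kernel of parameter $\nu$ qualifies. The paths are continuous, and $\xs$ is almost surely unique \cite[Lemma 2.6]{kim}. Positive constants $c,C$ depend only on $d,k,\sigma$ and may change from line to line. We set
\[s=\min(\nu,2)~,\qquad a_\nu=1-\frac{s}{2\nu}=\max\Big(\frac12,1-\frac1\nu\Big)~,\qquad M=\lceil\nu+d/2\rceil+1~,\]
\[h_j=2^{-j}~,\qquad \eps_j=h_j^\nu~,\qquad v_j=h_j^{2\nu-s}=\eps_j^{2a_\nu}~,\qquad w_j=\sum_{i=0}^j4^{i-j}\eps_i~.\]
Note that $\eps_j\le w_j\le4w_{j+1}$, that $w_j\asymp h_j^s$ if $\nu\ne2$, and that $w_j=(j+1)h_j^2$ if $\nu=2$. Let $\Q_j$ be the set of closed dyadic cubes of side $h_j$ in $\X$, and $G_j$ the grid of their vertices. The cube $rQ$ is $Q$ dilated by $r$ about its center.

We use the following standard facts \cite{adler,bogachev}. A variable $Y$ is called sub-Gaussian if $\|Y\|_p\le C\sqrt p$ for all $p\ge1$.
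\begin{description}
\item[(G1)] Let $\psi_1,\dots,\psi_n$ lie in the RKHS of a GP $g$, with $\|\sum z_i\psi_i\|\le|z|$ for all $z\in\R^n$. Then $g$ can be realized as $g^\circ+\sum\xi_i\psi_i$, where $\xi$ is standard Gaussian and independent of $g^\circ$. We say that the $\psi_i$ are \emph{split off}.
\item[(G2)] If $g$ has spectral density at least $c(2^j+|\omega|)^{-2\nu-d}$, the RKHS norm of $\eps_j\psi(\cdot/h_j)$ is at most $C$ times the Sobolev norm $\|\psi\|_{H^{M-1}}$. This follows by rescaling the Fourier formula for the norm.
\item[(G3)] For $\psi$ in the RKHS, $\Pr(g\in E)^2\le e^{\|\psi\|^2}\Pr(g+\psi\in E)$, by the Cameron--Martin formula and Cauchy--Schwarz.
\item[(G4)] The upper bound in \eqref{eq:S} makes the H\"older norms of order less than $\nu$ on a fixed cube sub-Gaussian. For $\nu>2$ we fix $0<\alpha<\min(\nu-2,\frac12)$ and put $H=1+\|f\|_{C^{2,\alpha}(\X)}$.
\item[(G5)] Suppose that given a $\sigma$-field $\F$, the process $f$ is Gaussian with variance function $V$. The mutual information given $\F$ between $f$ and the output of a procedure with adaptive queries $x_t$ is at most $\E\sum_tV(x_t)/(2\sigma^2)$. This is the chain rule, since posterior variances never exceed $V$.
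\end{description}

\paragraph{Bumps.} By translating and scaling one smooth function we get, for $Q\in\Q_j$, a bump $\psi_Q\ge0$ equal to $c_0\eps_j$ on $Q$ and supported inside $3Q$. By (G2) we can fix $c_0\le1$ so that bumps of one level with disjoint supports can be split off together from any field of spectral density at least $S/2$. Likewise, on $\X$, small multiples of $1,x_1,\dots,x_d,|x|^2$ can be split off from $f$.

\paragraph{Layers.} Put $S_j=\min(S,c_+2^{-j(2\nu+d)})$, so that $S_0=S$. Take independent stationary GPs $\phi_i$ of spectral densities $S_i-S_{i+1}$, and write
\[f=\bar f_j+g_j~,\qquad \bar f_j=\sum_{i<j}\phi_i~,\qquad g_j=\sum_{i\ge j}\phi_i~.\]
The spectral density of $\eps_j^{-1}\phi_j(h_j\cdot)$ is at most $c_+$ and vanishes for $|\omega|>2$. That of $\eps_j^{-1}g_j(h_j\cdot)$ satisfies \eqref{eq:S} with constants independent of $j$. Hence, uniformly in $j$ and $Q\in\Q_j$, the following variable is sub-Gaussian:
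\[Y_j(Q)=\eps_j^{-1}\Big(\sup_{7Q}|g_j|+\max_{0\le l\le M}h_j^l\sup_{7Q}|\nabla^l\phi_j|\Big)~.\]

\section{Parallel Optimization Procedure}\label{sec:algo}
The algorithm calls a routine $\textsf{Search}(J)$, which works through levels $j=0,\dots,J$ and returns a list of points. Each call uses only its own observations. Ties are broken by a fixed measurable rule.

\subsection{Confidence Region}
At level $j$ the routine holds $N_j$ distinct cubes of $\Q_j$, and in each of them a nonempty compact \emph{cell} $A$. At level $0$ the only cell is $\X$. When $\nu>2$, every cell will be a face of its cube, of any dimension from $0$ to $d$.

Consider the polynomials of degree less than $M$ restricted to $A$. Choose interpolation \emph{nodes} in $A$ that maximize the absolute Vandermonde determinant of a basis of this space (Fekete points, or a barycentric spanner \cite{awerbuch}). There are at most $C$ nodes. By Cramer's rule, their Lagrange polynomials are bounded by $1$ on $A$.

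The routine queries each node of each cell $\lceil\eps_j^{-2}\rceil$ times, and computes the posterior mean $\mu_j$ of $f$. The confidence width is $\lambda_j\eps_j$, where
\[\lambda_j=b_j+\log N_j~,\qquad b_j=\begin{cases}J-j+1&\text{if }\nu\le2~,\\ J+1&\text{if }\nu>2~.\end{cases}\]

\subsection{Relevant Region}
The relevant region $\fR_j$ is the union of the cells, and $\wh x_j$ maximizes $\mu_j$ on $\fR_j$. For $j<J$, let
\[A^\circ=\{x\in A:\ \mu_j(x)\ge\mu_j(\wh x_j)-3\lambda_j\eps_j\}~.\]
The cell $A$ is discarded if $A^\circ$ is empty. Otherwise it is trimmed to a set $A'$.
\begin{itemize}
\item If $\nu\le2$, then $A'=A^\circ$.
\item If $\nu>2$, take each free coordinate $i$ of $A$ such that $|\partial_i\mu_j|>\lambda_j\eps_j/h_j$ throughout $A$, and fix it at the endpoint toward which $\mu_j$ increases. The resulting face of $A$ is $A'$.
\end{itemize}
The cells of level $j+1$ are the nonempty intersections of each $A'$ with the $2^d$ children of its cube. In both cases $\wh x_j\in\fR_{j+1}$.

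\subsection{Quantization}
Let $m=\lfloor K/2\rfloor$. The list $\cL_J$ consists of $\wh x_J$ and the following points.

\paragraph{Case $\nu\le2$.} For each $j\le J$, let $l_j$ be the largest integer $l\ge0$ such that $N_j2^{(l+1)d}\le m8^{-b_j}$. If it exists, add $G_{j+l_j}\cap\fR_j$, which has at most $m8^{-b_j}$ points.

\paragraph{Case $\nu>2$.} Put $\rho=\eps_J/h_J$, so that $\rho^2=v_J$, and $\dd_J(x,y)=\min(|x-y|,h_J)$. For $\lambda=2,4,8,\dots$, let $n_\lambda$ be the largest integer with $2N_Jn_\lambda^d\le m\lambda^{-3}$. If $n_\lambda\ge1$, cut $[-2\lambda\rho,2\lambda\rho]^d$ into $n_\lambda^d$ equal cubes. For each center $\eta$ of one of them, each $\gamma\in\{0,\lambda\rho/h_J\}$, and each cell $A$ of level $J$ with center $x_A$, compute
\begin{align}
x&\in\arg\max_{y\in A}\ \mu_J(y)+\ip{\eta,y}-\gamma|y-x_A|^2~,\label{eq:tilt}\\
x'&\in\arg\max_{y\in\fR_J}\ \mu_J(y)-2\lambda\rho\,\dd_J(y,x)~,\label{eq:ek}
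\end{align}
and add $x'$. Finally add the finest grid $G_i$ with at most $mv_J/2$ points, if there is one. Step \eqref{eq:tilt} adapts the approximation of convex bodies by polytopes \cite{dudley,bronshtein}, and \eqref{eq:ek} is Ekeland's perturbation \cite{ekeland}.

\medskip
In both cases fewer than $m$ points are added to $\wh x_J$, so $|\cL_J|\le m$. We also set $\wh x_{-1}=0$, and let $\cL_{-1}$ be the finest grid $G_i$ with at most $m$ points, or $\{0\}$ if there is none.

\subsection{\textsf{GP-QPE}}
Algorithm~\ref{alg} does not need the horizon. Its parameter $a\in[\frac12,a_\nu]$ sets the pace of exploration.

\begin{algorithm}[ht]
\caption{\textsf{GP-QPE}}\label{alg}
\DontPrintSemicolon
\For{epoch $J=0,1,2,\dots$}{
 Start $\textsf{Search}(J)$\;
 \Repeat{the search is over and the epoch has lasted at least $v_J^{-1/a}/K$ iterations}{
  Put $\cL_{J-1}$ in the batch\;
  Add as many pending queries of the current level as possible, up to $\lceil K/2\rceil$\;
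  Fill the batch with the final point $\wh x_{J-1}$ of the previous search, and query it\;
 }
}
\end{algorithm}

\subsection{Numerical Complexity}
Repeated observations can be averaged, and Lemma~\ref{lem:search} shows that the expected number of distinct nodes in a search is polynomial in $J=O(\log TK)$. The matrices needed for inference are therefore small. As is usual for \textsf{UCB} rules, we assume that the auxiliary maximizations are solved exactly. We make no claim about their cost.

\section{Regret Bounds}\label{sec:regret}
\subsection{Main Result}
\begin{theorem}\label{thm}
Assume \eqref{eq:S} with $\nu\ne2$. There are $c,C>0$, depending only on $d,k,\sigma$, such that the following holds for all $T\ge1$ and $K\ge2$.
\begin{enumerate}
\item[(i)] For every $a\in[\frac12,a_\nu]$, \textsf{GP-QPE} satisfies
\[\E R_T^K\le CK^{-s/d}\Big(1+\frac{T}{(TK)^a}\Big)~,\qquad \E R_{TK}\le C\big(K+(TK)^a\big)~.\]
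\item[(ii)] Every policy, even one that knows $T$, satisfies
\[\E R_T^K\ge cK^{-s/d}\Big(1+\frac{T}{(TK)^{a_\nu}}+\frac{T}{\E R_{TK}}\Big)~,\qquad \E R_{TK}\ge c\big(K+\sqrt{TK}\big)~.\]
\end{enumerate}
For $\nu=2$ the same holds with $C\log(eTK)$ and $c/\log^4(eTK)$ in place of $C$ and $c$.
\end{theorem}

The RBF kernel violates the lower bound in \eqref{eq:S}, but the upper bounds extend to it in probability.

\begin{corollary}\label{cor}
Let $k$ be an RBF kernel, $a\in[\frac12,1)$ and $\delta\in(0,1)$. Run \textsf{GP-QPE} with any $\nu>2$ such that $a\le a_\nu$. There is $C'$, independent of $T$ and $K$, such that with probability at least $1-\delta$,
\[R_T^K\le C'K^{-2/d}\big(1+T^{1-a}K^{-a}\big)\quad\text{and}\quad R_{TK}\le C'\big(K+(TK)^a\big)~.\]
\end{corollary}

\subsection{Discussion}
Let $\nu\ne2$. The choice $a=a_\nu$ gives the optimal batch regret. More generally, fix a budget $B\ge2C(K+\sqrt{TK})$ and choose $a$ so that $(TK)^a=\min\{B/2C,(TK)^{a_\nu}\}$. Theorem~\ref{thm} then yields the whole tradeoff,
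\[\inf\big\{\E R_T^K:\ \E R_{TK}\le B\big\}\asymp K^{-s/d}\Big(1+\frac{T}{\min\{B,(TK)^{a_\nu}\}}\Big)~.\]
For $\nu<2$ one policy is optimal for both regrets. For $\nu>2$ and $T\gg K$, none is.

Table~\ref{tbl} compares the rates, using $\gamma_n=\tilde O(n^{d/(2\nu+d)})$ \cite{iwazaki}. For the prior simulated in \cite{contal}, with $\nu=3$ and $d=2$, the batch bound drops from $T^{5/8}K^{-3/8}$ to the optimal $K^{-1}+T^{1/3}K^{-5/3}$. By (ii), no argument that passes through $R_T^K\le R_{TK}/K$ can go below $\sqrt{T/K}$.

\begin{table}[ht]
\caption{Regret bounds for Mat\'ern kernels, $\nu\neq2$ and $K\le T$}\label{tbl}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
&$R_T^K$&$R_{TK}$\\\hline
\textsf{GP-UCB-PE} \cite{contal}, up to logarithms&$(TK)^{\frac{d}{4\nu+2d}}\sqrt{T/K}$&$(TK)^{\frac{\nu+d}{2\nu+d}}$\\
\textsf{GP-QPE}, $a=1/2$&$K^{-s/d}\sqrt{T/K}$&$\sqrt{TK}$\\
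\textsf{GP-QPE}, $a=1-1/\nu$, $\nu>2$&$K^{-2/d}(1+T^{1/\nu}K^{1/\nu-1})$&$(TK)^{1-1/\nu}$
\end{tabular}
\end{table}

The terms $K^{-s/d}$ and $K$ are the unavoidable cost of the first batch. They are missing from the statement in \cite{contal}, whose discussion concerns $K\ll T$; see also \cite{ti-par} for a gap in its proof for $R_{TK}$.

Our result has a narrower scope than that statement in three respects. It concerns the cube and the kernels above, its constants depend on $d$, and Markov's inequality turns (i) into a high-probability bound only at the price of a factor $1/\delta$.

\subsection{Proofs of the Main Result}
Lemmas~\ref{lem:count}--\ref{lem:growth} describe $f$ near its maximum. Lemmas~\ref{lem:post}--\ref{lem:list} analyze the algorithm, and Lemmas~\ref{lem:low} and~\ref{lem:trade} give the lower bounds.

The letter $U$ denotes a random variable $U\ge1$ with $\|U\|_p\le C_p$ for every $p<\infty$. It may change between occurrences and depend on indices such as $j,J,m$, but the $C_p$ do not depend on them. Products, powers and sums with summable deterministic weights of such variables are again of this kind. If $\Pr(E)\le Ce^{-cb^2}$, then $C^b\mathbf 1_E\le U$ uniformly in $b\geq 0$.

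\subsubsection{The process near its maximum.}
Let $\N_j(\lambda)$ be the number of $Q\in\Q_j$ with $\Delta(Q)\le\lambda\eps_j$, and let $D=1+d/s$.

\begin{lemma}\label{lem:count}
For $\lambda\ge1$ and $p<\infty$, $\|\N_j(\lambda)\|_p\le C_p\lambda^{d/\nu}$. This holds for any continuous stationary GP of spectral density at least $S/2$. In particular, $Z_j:=\sup_{\lambda\ge1}\lambda^{-D}\N_j(\lambda)\le U$.
\end{lemma}
\begin{proof}
Consider first finitely many independent Gaussians $V_i$, with arbitrary means $\theta_i$ and variance $1$. Let $V=\max V_i$ and $n(\eta)=\#\{i:V_i\ge V-\eta\}$. We claim that for integer $p$ and $0<\eta\le\frac12$,
\begin{equation}\label{eq:ind}
\|n(\eta)\|_p\le C_p+e^{-1/(4\eta)}\|n(1)\|_p~.
\end{equation}
Let $\Psi$ be the standard Gaussian tail, whose hazard rate lies between $z$ and $z_++1$. Treating $z\le1/\eta$ and $z>1/\eta$ separately gives
\[\Psi(z-\eta)\le5\Psi(z)+e^{-1/(4\eta)}\Psi(z-1)~.\]
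Given $V$ and the index attaining it, $n(\eta)-1$ is a sum over the other indices of independent Bernoulli variables. Their parameters are
\[q_i(\eta)=\frac{\Psi(z_i-\eta)-\Psi(z_i)}{1-\Psi(z_i)}~,\qquad z_i=V-\theta_i~.\]
Since $q_i(\eta)\le\Psi(z_i-\eta)$ and $\Psi(z_i-1)\le\Psi(z_i)+q_i(1)$,
\[\sum q_i(\eta)\le6F(V)+e^{-1/(4\eta)}\sum q_i(1)~,\qquad F(y)=\sum_i\Psi(y-\theta_i)~.\]
From $\Pr(V\le y)\le e^{-F(y)}$ we get $\Pr(F(V)\ge t)\le e^{-t}$. By Jensen's inequality, $\|\sum q_i(1)\|_p\le\|n(1)\|_p$. A sum of independent Bernoulli variables has $L^p$ norm at most its mean plus $p$. This proves \eqref{eq:ind}.

For a nonempty compact $A\subset\X$, let $\N_j^A$ count the cubes of $\Q_j$ that meet $\{x\in A:f(x)\ge\max_Af-\eps_j\}$. Put $u_j=\sup_A\|\N_j^A\|_p\le2^{jd}$, the supremum being over deterministic sets. Fix an integer $l$, put $\eta=2^{-l\nu}/c_0$, and let $i=j-l\ge0$.

Divide the cubes of $\Q_i$ that meet $A$ into $3^d$ classes according to their position modulo $3$. Split off the bumps of one class. Given the remainder, the variables $V_Q=\max_{A\cap Q}f/(c_0\eps_i)$ of this class are independent Gaussians of variance $1$. If a cube counted by $\N_j^A$ has its ancestor in the class, that ancestor is counted by $n(\eta)$. Moreover $n(1)\le\N_i^{A_1}$, where $A_1$ is the part of $A$ covered by the class. Applying \eqref{eq:ind} conditionally and using Minkowski's inequality,
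\[u_j\le2^{ld}3^d\big(C_p+e^{-1/(4\eta)}u_{j-l}\big)~.\]
Choose $l$ so large that $\eta\le\frac12$ and $2^{ld}3^de^{-1/(4\eta)}\le\frac12$. Then $\sup_ju_j\le C_p$.

Finally, let $r$ be the least integer with $2^{r\nu}\ge\lambda$. Then $\N_j(\lambda)\le2^{rd}\N_{j-r}(1)$ if $r\le j$, and $\N_j(\lambda)\le2^{rd}$ otherwise. The last claim follows from $Z_j\le\sum_{r\ge0}2^{-rD}\N_j(2^{r+1})$.\qed
\end{proof}

Let $Q_j^\star\in\Q_j$ be nested cubes containing $\xs$. The next lemma shows that the layers are no larger at these random cubes than at fixed ones.

\begin{lemma}\label{lem:select}
We have $Y_j(Q_j^\star)\le U$. Consequently,
\[\max_{2\le l\le M}h_j^l\sup_{7Q_j^\star}|\nabla^l\bar f_j|\le Uw_j\qquad\text{and}\qquad\Delta(G_j)\le Uw_j~.\]
If $\nu>2$, also $\Delta(G_j)\le CHh_j^2$.
\end{lemma}
\begin{proof}
Write $g_j$, or $\phi_j$, as a sum of two independent and identically distributed halves. It suffices to treat one half $g$. Let $Y(Q)$ be the corresponding term of $Y_j(Q)$ evaluated on $g$, so that $\sup_Q|g|\le\eps_jY(Q)$.

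The field $f'=f-g$ is independent of $g$ and has spectral density at least $S/2$. Let $Q'\in\Q_j$ contain its maximizer. Then $f'(\xs)\ge\max_\X f'-\eps_j(Y(Q')+Y(Q_j^\star))$. So if $r\le Y(Q_j^\star)<r+1$ and $Y(Q')<r$, some cube counted by $\N_j(2r+1)$ for $f'$ has $Y(Q)\ge r$. Independence and Lemma~\ref{lem:count} give, for $r\ge1$,
\[\Pr\big(r\le Y(Q_j^\star)<r+1\big)\le Cr^{d/\nu}e^{-cr^2}~.\]
This proves the first claim.

For $2\le l\le M$, on $7Q_j^\star$ we have $h_j^l|\nabla^l\bar f_j|\le\sum_{i<j}4^{i-j}\eps_iY_i(Q_i^\star)\le Uw_j$. Next, write $\xs$ as a convex combination of the vertices of $Q_j^\star$. By Taylor's formula, $f(\xs)$ exceeds the same combination of the vertex values by at most $Ch_j^2\sup_{Q_j^\star}|\nabla^2\bar f_j|+2\sup_{Q_j^\star}|g_j|\le Uw_j$. For $\nu>2$ we may apply Taylor's formula to $f$ itself.\qed
\end{proof}

For $\nu>2$, with $\dd_j(x,y)=\min(|x-y|,h_j)$, define
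\[\kappa=\inf_{x\ne\xs}\frac{\Delta(x)}{|x-\xs|^2}~,\qquad\kappa_j=\inf_{x\ne\xs}\frac{\Delta(x)}{\dd_j(x,\xs)^2}~,\qquad\Gamma_j=\frac1{\max(\kappa_j,h_j^{\nu-2})}~.\]
For $\nu\le2$ put $\Gamma_j=1$.

\begin{lemma}\label{lem:kappa}
If $\nu>2$, then $\Pr(\kappa\le u)\le C\sqrt u$ and $\Pr(\Gamma_j>1/u)\le Cu^{1+c}$ for $0<u\le1$. In particular $\E[U\Gamma_j]\le C$.
\end{lemma}
\begin{proof}
We use the area formula in the manner of the Alexandrov--Bakelman--Pucci estimate. For $r\le1$, let $E(u,r)$ be the event that $\Delta(x)\le u|x-\xs|^2$ for some $x\in\X$ with $0<|x-\xs|\le r$. We first show that for $L\ge1$,
\begin{equation}\label{eq:abp}
\Pr(\kappa\le u,\,H\le L)\le CL^Cu~,\qquad\Pr(E(u,r),\,H\le L)\le CL^Cu(u+r^\alpha)~.
\end{equation}
Write $f=f^\circ+\ip{\xi,x}-\zeta|x|^2$ on $\X$, where $(\xi,\zeta)$ has a bounded density and is independent of $f^\circ$. Condition on $f^\circ$. Let $\pi$ be the projection on $\X$. By optimality, $z=\xs+\nabla f(\xs)$ satisfies $\pi z=\xs$. Hence
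\[\xi=\Xi_\zeta(z):=z-\pi z-\nabla f^\circ(\pi z)+2\zeta\pi z~.\]
The map $\Xi_\zeta$ is Lipschitz. Let $I=\{i:0<z_i<1\}$, and let $f$ now denote the function with parameters $(\Xi_\zeta(z),\zeta)$. For almost every $z$, the Jacobian of $\Xi_\zeta$ is $\mathcal J=|\det(\nabla^2f(\pi z))_{II}|$, read as $1$ if $I$ is empty. By the area formula, an event has probability at most $C\iint\mathcal J\,d\zeta\,dz$. The integral is over the pairs for which $\pi z$ is the unique maximizer of $f$ and the event holds.

For fixed $z$, the quantity $f(\pi z)-f(x)-\zeta|x-\pi z|^2$ does not depend on $\zeta$. Therefore $0\le\kappa\le u$ confines $\zeta$ to an interval of length $u$. When $H\le L$ we also have $|z|\le CL$ and $\mathcal J\le L^d$. This gives the first bound in \eqref{eq:abp}.

The event $E(u,r)$ implies $\kappa\le u$. The points $z$ with $|z|\le CL$ and a coordinate within $\sqrt r$ of $\{0,1\}$ have volume at most $CL^d\sqrt r$, so they contribute at most $CL^Cur^\alpha$. For any other $z$, write the point given by $E(u,r)$ as $\xs+ty$, with $|y|=1$ and $t\le r$. Decompose $y=y_I+y'$ along $I$ and its complement. Then $-\ip{\nabla f(\xs),y}\ge\sqrt r|y'|$, and Taylor's formula gives
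\[ut^2\ge t\sqrt r|y'|-\tfrac12t^2\nabla^2f(\xs)[y,y]-Lt^{2+\alpha}~.\]
It follows that $|y'|\le3L\sqrt r$ and $-\nabla^2f(\xs)[y,y]\le2u+2Lr^\alpha$. If $I$ is empty, then $\mathcal J=1=|y'|\le3L\sqrt r$. Otherwise $-(\nabla^2f(\xs))_{II}$ is positive semidefinite, with least eigenvalue at most $-\nabla^2f(\xs)[y,y]+3L|y'|$. In both cases $\mathcal J\le CL^C(u+r^\alpha)$, which proves \eqref{eq:abp}.

Take $L=C\log(e/u)$, so that $\Pr(H>L)\le u^2$. The bound on $\kappa$ follows. If $\kappa_j<u$, then $E(u,\sqrt{h_j})$ holds or $\kappa\le uh_j$. Hence
\[\Pr(\kappa_j<u)\le Cu\big(u+h_j^{\alpha/2}\big)\log^C(e/u)~.\]
The event $\Gamma_j>1/u$ requires both $\kappa_j<u$ and $h_j<u^{1/(\nu-2)}$, which gives the second claim. The last one is H\"older's inequality.\qed
\end{proof}

\begin{lemma}\label{lem:growth}
For every $\delta>0$ there is $\eta>0$ such that, for each $r\in(0,1]$, with probability at least $1-\delta$ all $x\in\X$ with $|x-\xs|\ge r$ satisfy $\Delta(x)\ge\eta r^s$.
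\end{lemma}
\begin{proof}
For $\nu>2$ use Lemma~\ref{lem:kappa}. For $\nu\le2$, choose $j$ with $2\sqrt dh_j<r\le4\sqrt dh_j$. For $Q\in\Q_j$ put
\[V_Q=\Big(\max_Qf-\sup_{\X\setminus3Q}f\Big)\big/(c_0\eps_j)~.\]
If the conclusion fails, then $|V_Q|\le C\eta$ for $Q=Q_j^\star$. Fix $Q$ and split off $\psi_Q$. Given the remainder, $V_Q$ is Gaussian with variance $1$. Such a variable satisfies $\Pr(|V_Q|\le t)\le Ct\Pr(|V_Q|\le1)$ for $t\le\frac12$, whatever its mean. Finally, $|V_Q|\le1$ implies $\Delta(3Q\cap\X)\le\eps_j$. Summing over $Q$, the probability of failure is at most $C\eta\,\E\N_j(1)\le C\eta$ for small $\eta$.\qed
\end{proof}

\subsubsection{Upper bounds.}
For a cell $A$ of level $j$, put $\|g\|_A=\sup_A|g|$ if $\nu\le2$. If $\nu>2$, put $\|g\|_A=\max_{l\le2}h_j^l\sup_A|\nabla^lg|$, with derivatives taken along the free coordinates of $A$. Let $e_j=f-\mu_j$ and $\Lambda_j=\max_A\|e_j\|_A/\eps_j$.

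\begin{lemma}\label{lem:post}
Given the observations of levels $0,\dots,j$, the probability that $\Lambda_j>u$ is at most $2N_je^{-cu^2}$.
\end{lemma}
\begin{proof}
Given the observations, $e_j$ is a centered GP whose law depends only on the queried locations. It is thus enough to show that $\|e_j\|_A/\eps_j$ is sub-Gaussian when the design and the cell $A\subset Q$ are deterministic.

Let $\mathcal I$ be the interpolation operator at the nodes of $A$. The Lagrange polynomials have $\|\cdot\|_A\le C$; for $\nu>2$ this uses the equivalence of norms on polynomials over a unit cube. Let $\wh f$ interpolate the empirical means at the nodes, and let $P$ be the Taylor polynomial of degree $M-1$ of $\bar f_j$ at the center of $Q$. On $A$, the error $f-\wh f$ equals $(f-P)-\mathcal I(f-P)$ minus the interpolant of the averaged noises. These have standard deviation at most $\sigma\eps_j$. Moreover,
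\[\|f-P\|_A\le\|g_j\|_A+C\eps_j\sum_{i<j}2^{-(j-i)(M-\nu)}Y_i(Q_i)~,\]
where the $Q_i$ are the ancestors of $Q$. By (G4), $\|f-\wh f\|_A/\eps_j$ is sub-Gaussian. Since $e_j=(f-\wh f)-\E[f-\wh f\mid\text{observations}]$, Jensen's inequality concludes.\qed
\end{proof}

\begin{lemma}\label{lem:search}
In $\textsf{Search}(J)$, the following holds for $0\le j\le J$.
\begin{enumerate}
\item[(a)] $\Pr(\Lambda_j>\lambda_j)\le Ce^{-cb_j^2}$. If $\Lambda_i\le\lambda_i$ for all $i<j$, then $\fR_j$ contains $\xs$, and for $\nu\le2$ it contains every $x$ with $\Delta(x)\le\eps_j$.
\item[(b)] $N_j\le U(J-j+1)^{2D}$ and $\max_{\fR_j}\Delta\le U(J-j+1)h_j^s$. Moreover $\Lambda_J\le U$ and $\Delta(\wh x_J)\le U\eps_J$.
\item[(c)] The search makes at most $U\eps_J^{-2}$ queries, of total regret at most $U/v_J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $Ne^{-c\log^2N}\le C$, Lemma~\ref{lem:post} gives, for $u\ge0$,
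\begin{equation}\label{eq:excess}
\Pr(\Lambda_j>\lambda_j+u)\le Ce^{-cb_j^2-cu^2}~.
\end{equation}
Suppose $\Lambda_i\le\lambda_i$. A point of a level-$i$ cell $A$ with $\Delta\le\eps_i$ then lies in $A^\circ$, because $\lambda_i\ge1$. For $\nu>2$, along each trimmed coordinate the derivatives of $f$ and $\mu_i$ have the same strict sign on $A$. So $\xs\in A$ implies $\xs\in A'$. Induction gives (a).

(b) Let $E_j=(\Lambda_j-\lambda_j)_+$ and $W=\sum_{j\le J}E_j\eps_j/\eps_J$. By \eqref{eq:excess} and $b_j\ge J-j+1$, we have $W\le U$. Also $\Lambda_j\le\lambda_j+W$.

Let $y\in A$ be a best point of $\fR_j$, with $j<J$. If $y\notin A^\circ$, then $f(\wh x_j)\ge f(y)-2E_j\eps_j$. If $y\in A^\circ$, then $y$ is kept when $\nu\le2$. When $\nu>2$, moving it to $A'$ one coordinate at a time lowers $f$ by at most $dE_j\eps_j$. Summing over levels, $\Delta(\fR_j)\le(d+2)W\eps_J$ for all $j\le J$. Therefore, at level $j<J$,
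\begin{equation}\label{eq:surv}
\Delta(x)\le\Delta(\fR_j)+(3\lambda_j+2\Lambda_j)\eps_j\le C(\lambda_j+W)\eps_j\qquad\text{for }x\in A^\circ.
\end{equation}
Using $(1+\log N)^D\le C\sqrt N$, we deduce
\[N_{j+1}\le CZ_j(b_j+\log N_j+W)^D\le\tfrac12N_j+CZ_j^2(b_j+W)^{2D}~.\]
As $b_i\le b_j+j-i$ for $i\le j$, iteration gives $N_j\le Ub_j^{2D}$, and then $\lambda_j\le Ub_j$. For $\nu\le2$, this and \eqref{eq:surv} prove the first two bounds. At level $0$ we simply use $\Delta\le2\sup_\X|f|$.

Now let $\nu>2$. By \eqref{eq:surv}, each surviving cell contains a point with $\Delta\le U(J+1)\eps_j$. Unless $\kappa<U(J+1)h_j^{\nu-2}$, that point is within $h_j$ of $\xs$, and so $N_{j+1}\le8^d$. For $j\ge J/2$ the exception has probability at most $C2^{-cJ}$, by Lemma~\ref{lem:kappa} and $\Pr(\kappa<Ut)\le\Pr(\kappa<\sqrt t)+\Pr(U>1/\sqrt t)$. Since always $N_{j+1}\le U(J+1)^{2D}$, H\"older's inequality gives $N_{j+1}\le U$ for these $j$. At the earlier levels $J+1\le C(J-j+1)$. The bound on $N_j$ follows.

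For each free coordinate $i$ of $A'$, we have $|\partial_i\mu_j|\le\lambda_j\eps_j/h_j$ somewhere on $A$. Hence $|\partial_if|\le(\lambda_j+\Lambda_j)\eps_j/h_j+CHh_j$ on $A$. The face $A'$ contains the maximizer of $\mu_j$ on $A$, which lies in $A^\circ$. With \eqref{eq:surv}, this gives $\Delta\le U((J+1)\eps_j+h_j^2)$ on $A'$. This is at most $U(J-j+1)h_j^2$, because $J+1\le(J-j+1)(j+1)$.

In both cases, $\Pr(\Lambda_J>u)\le2e^{-cu^2}\E N_J$ gives $\Lambda_J\le U$. Then $\Delta(\wh x_J)\le\Delta(\fR_J)+2\Lambda_J\eps_J\le U\eps_J$.

(c) Level $j$ makes at most $CN_j\eps_j^{-2}$ queries, all in $\fR_j$. Apply (b) and sum, noting that $\eps_j^{-2}$ and $\eps_j^{-2}h_j^s=1/v_j$ grow geometrically.\qed
\end{proof}

The next lemma is the source of the additional power of $K$.

\begin{lemma}\label{lem:list}
The output of $\textsf{Search}(J)$ satisfies
\[\Delta(\wh x_J)\le U\Gamma v_J~,\qquad\sum_{x\in\cL_J}\Delta(x)\le U\Gamma mv_J~,\qquad\Delta(\cL_J)\le U\Gamma m^{-s/d}v_J~,\]
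where $\Gamma=1+\Gamma_J$. For $\nu=2$ the last bound has an extra factor $J+1+\log m$.
\end{lemma}
\begin{proof}
\emph{Case $\nu\le2$.} Here $v_J=\eps_J$. The first bound is in Lemma~\ref{lem:search}(b), and the second follows from $\sum_jm8^{-b_j}Ub_j\eps_j\le Um\eps_J$.

Let $\tau$ be the first $j<J$ with $\Lambda_j>\lambda_j$, or $J$ if there is none. Put
\[l^\star=\lfloor d^{-1}\log_2m\rfloor~,\qquad w=w_{J+l^\star}~,\qquad\Theta_j=4(8^{b_j}N_j)^{1/d}~,\]
and work on $\{\tau=j\}$. If $l_j$ does not exist, then $2^{l^\star}\le\Theta_j$, and $\Delta(\wh x_J)\le Uw_J\le U\Theta_j^2w$.

Otherwise $1\le2^{l^\star-l_j}\le\Theta_j$. If $\Delta(G_{j+l_j})\le\eps_j$, the best point of this grid is in the list by Lemma~\ref{lem:search}(a). If not, $\Delta(\wh x_J)\le U\eps_j\le U\Delta(G_{j+l_j})$. Either way, Lemma~\ref{lem:select} and $w_i\le4w_{i+1}$ give
\[\Delta(\cL_J)\le U\Delta(G_{j+l_j})\le U\Theta_j^3\sum_{l=0}^{l^\star}8^{l-l^\star}\Delta(G_{j+l})\le U\Theta_j^34^{b_j}w~.\]
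Thus $\Delta(\cL_J)\le w\sum_jUC^{b_j}\mathbf 1_{\tau=j}\le Uw$, because $\Pr(\tau=j)\le Ce^{-cb_j^2}$. The estimate of $w_{J+l^\star}$ gives the third bound.

\emph{Case $\nu>2$.} Drop the index $J$ from $h,\mu,e,\Lambda,\dd$. Let $\mathcal G$ be the event that $\Lambda_j\le\lambda_j$ for all $j<J$. Its complement has probability at most $Ce^{-cJ^2}$. We always have $\Delta\le2H$. We also have $\Delta(\cL_J)\le CH(mv_J)^{-2/d}$: this follows from Lemma~\ref{lem:select} if a grid was added, and from $mv_J\le C$ if not. These estimates prove all three bounds off $\mathcal G$. From now on we work on $\mathcal G$, where $\xs\in\fR_J$.

We first check that for $x,y\in\fR_J$,
\begin{equation}\label{eq:lip}
|e(x)-e(y)|\le2\Lambda\rho\,\dd(x,y)~.
\end{equation}
This is clear if $|x-y|\ge h$. Otherwise, the cells of $x$ and $y$ are products of intervals with endpoints in $h\mathbb Z$. They therefore share a point $z$ whose coordinates lie between those of $x$ and $y$. Integrating the gradient along $[x,z]$ and $[z,y]$ gives \eqref{eq:lip}.

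By the triangle inequality, a point $x'$ from \eqref{eq:ek} satisfies $\mu(\xs)-\mu(x')\le2\lambda\rho\,\dd(\xs,x')$. Hence $\Delta(x')\le L\,\dd(\xs,x')$ with $L=2(\lambda+\Lambda)\rho\ge\rho$. Since also $\Delta(x')\ge\kappa_J\dd(\xs,x')^2$,
\[\Delta(x')\le\min(L^2/\kappa_J,Lh)\le L^2\Gamma_J=4(\lambda+\Lambda)^2v_J\Gamma_J~.\]
The same argument applies to $\wh x_J$ with $\lambda=1$, which gives the first bound. At most $m\lambda^{-3}$ points have parameter $\lambda$, and the grid contributes at most $Hmv_J$. This gives the second bound.

For the third, take the least $\lambda\in\{2,4,\dots\}$ with $\lambda\ge\Lambda$, so that $\lambda\le U$. If $n_\lambda=0$, then $m\le2N_J\lambda^3\le U$, and $\wh x_J$ suffices. Otherwise $1/n_\lambda\le Um^{-1/d}$. Let $A$ be a cell containing $\xs$, and let $\gamma_1=\lambda\rho/h\ge h^{\nu-2}$. For $\gamma\in\{0,\gamma_1\}$ put
\[\eta^\star=\nabla e(\xs)+2\gamma(\xs-x_A)\in[-2\lambda\rho,2\lambda\rho]^d~,\]
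the gradient being taken along $A$. Some center $\eta$ is within $\theta=2\sqrt d\lambda\rho/n_\lambda$ of $\eta^\star$. Let $x$ be the corresponding point in \eqref{eq:tilt}, and $y=x-\xs$. Optimality of $x$ and Taylor's formula give
\begin{align*}
\mu(\xs)-\mu(x)&\le\ip{\eta-2\gamma(\xs-x_A),y}-\gamma|y|^2~,\\
e(\xs)-e(x)&\le-\ip{\nabla e(\xs),y}+\tfrac12\gamma_1|y|^2~.
\end{align*}
Adding them, $\Delta(x)\le\theta|y|+(\gamma_1/2-\gamma)|y|^2$.

With $\gamma=\gamma_1$ this gives $\Delta(x)\le\theta^2/(2\gamma_1)$. With $\gamma=0$ we use $|y|^2\le d\,\Delta(x)/\kappa_J$, and obtain $\Delta(x)\le4d\theta^2/\kappa_J$ provided $\kappa_J\ge d\gamma_1$. So one of the two points satisfies
\[\Delta(x)\le\frac{4d\theta^2}{\max(\kappa_J,d\gamma_1)}\le U\Gamma_Jm^{-2/d}v_J~.\]
Finally, $\mu(x')-\mu(x)\ge2\lambda\rho\,\dd(x',x)$ and \eqref{eq:lip} show that $f(x')\ge f(x)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm}(i)]
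By Lemma~\ref{lem:select}, the bounds of Lemma~\ref{lem:list} for $J=0$ also hold for $\cL_{-1}$ and $\wh x_{-1}$, with $\Gamma=1$. By Lemma~\ref{lem:search}(c) and $\eps_J^{-2}\le v_J^{-1/a}$, epoch $J$ lasts
\[T_J\le U\big(J+1+v_J^{-1/a}/K\big)\]
iterations. Its batch regret is at most $T_J\Delta(\cL_{J-1})$. Its full regret is at most $U/v_J+T_J\big(\sum_{x\in\cL_{J-1}}\Delta(x)+K\Delta(\wh x_{J-1})\big)$.

Let $J^\star$ be the largest $J$ with $v_J^{-1/a}\le TK$. Epoch $J^\star+1$ lasts more than $T$ iterations, so later epochs play no role. Lemmas~\ref{lem:list} and~\ref{lem:kappa} give
\begin{align*}
\E R_T^K&\le CK^{-s/d}\sum_{J\le J^\star+1}\Big((J+1)v_J+\frac{v_J^{1-1/a}}K\Big)\le CK^{-s/d}\Big(1+\frac{(TK)^{1-a}}K\Big)~,\\
\E R_{TK}&\le C\sum_{J\le J^\star+1}\Big(\frac1{v_J}+K(J+1)v_J+v_J^{1-1/a}\Big)\le C\big(K+(TK)^a\big)~.
\end{align*}
The constants are uniform in $a$ because $\frac12\le a\le a_\nu<1$. For $\nu=2$, the extra factor is at most $C\log(eTK)$.\qed
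\end{proof}

\subsubsection{Lower bounds.}
Let $\X_0=[\frac14,\frac34]^d$ and $p_\star=\Pr(\xs\in\X_0)$. Splitting off a bump supported in $\X_0$ shows that $p_\star>0$. In the next two lemmas, an arbitrary procedure makes $n\ge0$ adaptive queries and returns a list $\cL$ of at most $m$ points, where $m\ge1$ is now arbitrary.

\begin{lemma}\label{lem:low}
We have $\E\Delta(\cL)\ge cm^{-s/d}(n+1)^{-a_\nu}$. For $\nu=2$ the bound is divided by $\log^2(n+2)$.
\end{lemma}
\begin{proof}
We show that the fine layers cannot be learned, and that they spread $\xs$ over a ball. The second step uses translation invariance, as in Molchan's study of the position of the maximum \cite{molchan}.

Let $j\ge2$ be minimal with $(n+1)\eps_j^2\le c_1$, for a small constant $c_1$. Let $\tilde g$ be an independent copy of $g_j$, and let $\tilde\cL$ be the output of the procedure run on $\tilde f=\bar f_j+\tilde g$. By (G5), $I(g_j;\cL\mid\bar f_j)\le Cc_1$. By Pinsker's inequality, we can fix $c_1$ so that $(f,\cL)$ and $(f,\tilde\cL)$ are within $p_\star/8$ in total variation.

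Let $\F=\sigma(\bar f_j,\tilde g,\tilde\cL)$, which is independent of $g_j$. Let $\mathcal C$ be the $\F$-measurable set of cubes $Q\in\Q_j$ such that
\[\max_Q\tilde f\ge\max_\X\tilde f-\lambda\eps_j\qquad\text{and}\qquad\max_{2\le l\le M}h_j^l\sup_{7Q}|\nabla^l\bar f_j|\le\lambda w_j~.\]
If $\tilde x$ maximizes $\tilde f$ on $\X$, then
\[\tilde f(\tilde x)-\tilde f(\xs)\le|\tilde g(\tilde x)|+|g_j(\xs)|+|g_j(\tilde x)|+|\tilde g(\xs)|\le U\eps_j~.\]
Here the first two terms are bounded by Lemma~\ref{lem:select}, and the other two by independence. Using Lemma~\ref{lem:select} again, we fix a constant $\lambda$ with $\Pr(Q_j^\star\notin\mathcal C)\le p_\star/8$. By Lemma~\ref{lem:count}, $\E|\mathcal C|\le C$.

Call $y\in\R^d$ a \emph{peak} of a function if it is its strict maximizer on the ball of radius $h_j$ around $y$. Peaks are $h_j$-separated, and $\xs$ is a peak of $f$ when $\xs\in\X_0$. Put $\varrho=h_j\eps_j/w_j\le h_j$ and $r=c_2\varrho m^{-1/d}$, with $c_2\le1$. Condition on $\F$ and fix $Q\in\mathcal C$. Let $O$ be the set of points of $Q$ within $r$ of $\tilde\cL$, and let $q(\theta)$ be the conditional probability that $f$ has a peak in $O+\theta$. Since $3Q$ contains at most $C$ peaks,
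\begin{equation}\label{eq:avg}
\int_{|\theta|\le\varrho}q(\theta)\,d\theta\le C\,\mathrm{vol}(O)\le Cmr^d=Cc_2^d\varrho^d~.
\end{equation}

By stationarity, $q(\theta)$ is also the probability that $\bar f_j(\cdot+\theta)+g_j$ has a peak in $O$. This event depends only on the restriction to $3Q$, modulo constants. Let $u$ be the function $\bar f_j(\cdot+\theta)-\bar f_j$ minus its value at the center of $Q$. For $|\theta|\le\varrho$ and $0\le l<M$, we have on $5Q$
\[h_j^l|\nabla^lu|\le C\lambda w_j|\theta|/h_j\le C\eps_j~.\]
Multiply $u$ by a smooth cutoff at scale $h_j$, equal to $1$ on $3Q$ and supported in $5Q$. By (G2), the product has norm at most $C$ in the RKHS of $g_j$. So (G3) gives $q(0)^2\le Cq(\theta)$, and \eqref{eq:avg} gives $q(0)\le Cc_2^{d/2}$.

Sum over $Q\in\mathcal C$ and take $c_2$ small. The probability that $\xs\in\X_0$, $Q_j^\star\in\mathcal C$ and $\mathrm{dist}(\xs,\tilde\cL)\le r$ is then at most $p_\star/8$. Hence $\mathrm{dist}(\xs,\cL)>r$ with probability at least $5p_\star/8$. Lemma~\ref{lem:growth} with $\delta=p_\star/8$ yields $\E\Delta(\cL)\ge c\varrho^sm^{-s/d}$.

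Finally, $v_j\asymp(n+1)^{-a_\nu}$. We have $\varrho^s\asymp v_j$ for $\nu\ne2$, and $\varrho^2=v_j/(j+1)^2$ for $\nu=2$.\qed
\end{proof}

\begin{lemma}\label{lem:trade}
Let $\nu>2$ and $B\ge\max(1,\sqrt n)$. If the total regret $R$ of the $n$ queries satisfies $\E R\le B$, then $\E\Delta(\cL)\ge cm^{-2/d}/B$.
\end{lemma}
\begin{proof}
Fix a small constant $c_3\le1$, and put $\varrho^2=c_1/B$ with $c_1\le c_3^2$. By (G1), on $\X$,
\[f(x)=f^\circ(x)+c_3\xi_0+\varrho\ip{\xi,x}~,\]
where $(\xi_0,\xi)$ is standard Gaussian and independent of $f^\circ$. Let $x^\circ$ maximize $f^\circ$ on $\X$, and let $\F=\sigma(f^\circ,f(x^\circ))$. Given $\F$, the vector $\xi$ is Gaussian with covariance between $\mathrm{Id}/(1+d)$ and $\mathrm{Id}$. Also $f(x)-\varrho\ip{\xi,x-x^\circ}$ is $\F$-measurable.

From $\Delta(x^\circ)\le\varrho|\xi||\xs-x^\circ|$ we get $|\xs-x^\circ|\le\varrho|\xi|/\kappa$. Since $n\varrho^2\le B$, the queries satisfy
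\[\sum_t|x_t-x^\circ|^2\le2R/\kappa+2B|\xi|^2/\kappa^2~.\]
By Lemma~\ref{lem:kappa} and Markov's inequality, there is a constant $\lambda$, independent of $c_1$, such that this sum is at most $\lambda B$ and $H\le\lambda$, except with probability $p_\star/8$.

Modify the procedure so that it stops and returns $\{0\}$ just before the sum would exceed $\lambda B$. Call its output $\cL'$. Given $\F$ this is a valid adaptive procedure, and (G5) gives $I(\xi;\cL'\mid\F)\le c_1\lambda/(2\sigma^2)$. Take $c_1$ small. By Pinsker's inequality, at a cost of $p_\star/8$ in probability, we may treat $\xi$ and $\cL'$ as independent given $\F$. As $\xi$ has a bounded conditional density,
\[\Pr\big(\exists x\in\cL':\ |\nabla f^\circ(x)+\varrho\xi|\le\lambda r\big)\le p_\star/8+Cm(\lambda r/\varrho)^d\le p_\star/4\]
for $r=c_2\varrho m^{-1/d}$ with $c_2$ small.

This event occurs whenever $\xs\in\X_0$, $H\le\lambda$ and $\mathrm{dist}(\xs,\cL')\le r$, because then $\nabla f(\xs)=0$. So $\mathrm{dist}(\xs,\cL)>r$ with probability at least $5p_\star/8$, and Lemma~\ref{lem:growth} concludes.\qed
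\end{proof}

\begin{proof}[of Theorem~\ref{thm}(ii)]
Batch $t$ is a list of $K$ points computed from $(t-1)K$ observations, and each of its queries is a list of one point. For $\nu\ne2$, Lemma~\ref{lem:low} therefore gives
\[\E R_T^K\ge cK^{-s/d}\big(1+T(TK)^{-a_\nu}\big)~,\qquad\E R_{TK}\ge c\big(K+(TK)^{1-a_\nu}\big)~.\]
For $\nu<2$ we have $a_\nu=\frac12$, so $T/\E R_{TK}\le CT(TK)^{-a_\nu}$ and the proof is complete. For $\nu=2$ the same argument loses the factor $\log^2(eTK)$ twice.

For $\nu>2$, apply Lemma~\ref{lem:trade} with $B=\max(\E R_{TK},\sqrt{TK})$. With $m=1$ it gives $\E R_{TK}\ge cTK/B$. Hence $\E R_{TK}\ge c\sqrt{TK}$ and $B\le C\,\E R_{TK}$. With $m=K$ it gives $\E R_T^K\ge cK^{-2/d}T/B$, which is the remaining term.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
We first show that $\kappa>0$ almost surely, a known property of RBF paths \cite{freitas,iwazaki}. Split off small multiples of $k(\cdot,z)$, for $z$ the origin and the $d$ basis vectors, and collect them in a map $\psi:\X\to\R^{d+1}$. Logarithms of ratios of its coordinates recover $x$, so $|\psi(x)-\psi(y)|\ge c|x-y|$.

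The function $F(\xi)=\max_\X(f^\circ+\ip{\xi,\psi})$ is convex and Lipschitz. By Alexandrov's theorem it is twice differentiable almost everywhere. So for almost every $\xi$ there is $L<\infty$ such that $F(\xi+z)\le F(\xi)+\ip{z,\psi(\xs)}+L|z|^2$ for all $z$. Since $F(\xi+z)\ge f(x)+\ip{z,\psi(x)}$, optimizing over $z$ gives $\Delta(x)\ge|\psi(x)-\psi(\xs)|^2/(4L)$.

Choose $u>0$ with $\Pr(\kappa<u)\le\delta/2$. The upper bound in \eqref{eq:S} holds for every $\nu$. For $\nu>2$, the proof of (i) uses the lower bound only to control $Z_j$, $\Gamma_j$ and the small values of $\kappa$, since the grids can be handled by $\Delta(G_i)\le CHh_i^2$. On $\{\kappa\ge u\}$ we have deterministically $Z_j\le C(1+1/u)^{d/2}$ and $\Gamma_j\le1/u$. The same proof, restricted to this event, shows that $R_T^K\mathbf 1_{\kappa\ge u}$ and $R_{TK}\mathbf 1_{\kappa\ge u}$ obey the bounds of (i), with a constant depending also on $u$ and $\nu$. Markov's inequality concludes.\qed
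\end{proof}

\section{Conclusion}
For Mat\'ern priors we have determined the optimal batch regret, jointly in the horizon and the batch size, together with its price in full regret. Parallel queries help in two ways: they supply more observations, and they cover the remaining uncertainty about the maximizer. The second effect is worth exactly a factor $K^{\min(\nu,2)/d}$ when $\nu\ne2$.

The logarithmic factors at $\nu=2$, the exact rate for the RBF kernel and the dependence of the constants on $d$ remain open. We have not evaluated \textsf{GP-QPE} numerically. It would be useful to know whether a simpler rule, such as a greedy maximization of the expected best value in the batch, can replace our quantization step.

\end{document}
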